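# The Untied Mean Field Theory of the LSTM Can Be Chaotic in the Ordered Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field prescriptions for initializing recurrent networks are derived at a fixed point of the recursion for the second moment of the state. We ask whether this recursion has to converge. With untied weights it does for vanilla RNNs with a bounded continuous activation, and for GRUs and peephole LSTMs with a centered candidate. For the standard LSTM it need not. We construct an open set of extreme hyperparameters on which the untied LSTM, started near the zero state, bursts forever and has exponentially many distinguishable mean field trajectories. These networks are in the ordered phase: at infinite width, the mean squared singular value of the $T$-step Jacobian decays exponentially. Yet at width $N$, with high probability, the largest singular value averaged over an interval of initial states grows exponentially for $T\le N^{1/10}$. For tied weights and i.i.d. Gaussian inputs we prove the weaker statement that the infinite-width second moment can oscillate forever.

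## 1 Introduction

The mean field approach to initialization has two steps. One first lets the second moment of the state settle to a fixed point. One then linearizes around that point to obtain time scales for correlations and moments of the Jacobian spectrum. Gilboa et al. (2019) carried this out for GRUs and LSTMs and obtained initializations that train on long sequences. They assume that the first step succeeds, and they report that the slowest direction of the dynamics appears to be the correlation.

In this work we study how far that assumption can be turned into a theorem. For their single-state cells with a centered candidate, a short argument proves convergence. The standard LSTM is different, because its cell state and hidden state can evolve on separate time scales. With the usual nonlinearities and independent zero-mean Gaussian weights, we prove the following.

- **The untied mean field dynamics can be chaotic.** On an open set of hyperparameters, the second moment fails to converge from every initial state in an interval that includes zero. This interval produces exponentially many macroscopically different trajectories (Theorem 2).
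- **The limiting Jacobian spectrum can give the wrong verdict on stability.** On the same set it predicts exponentially vanishing gradients, while the operator norm of the Jacobian, averaged over the interval, grows exponentially (Theorem 3).
- **Failure to converge also occurs with tied weights**, for i.i.d. Gaussian inputs and a different choice of hyperparameters (Theorem 5).

The hyperparameters in these examples are far from those used in practice. Their role is to show that the fixed point theory of the LSTM cannot hold unconditionally.

## 2 Background and related work

### 2.1 Mean field analysis of gated networks

The ordered and chaotic phases of wide networks are described by Poole et al. (2016) and Schoenholz et al. (2017), and for gated cells by Chen et al. (2018) and Gilboa et al. (2019). Chaos there is microscopic: nearby states separate while the second moment remains constant. Yang (2020) justifies the infinite-width limit over any fixed number of steps.

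Price et al. (2024) find unstable variance fixed points for sparsifying activations. With tied weights, Can et al. (2020) and Krishnamurthy et al. (2022) show that gates can produce coexisting steady states and a discontinuous onset of microscopic chaos. Fioratti et al. (2026) give a random matrix criterion for initializing gated cells. Laurent and von Brecht (2017) exhibit chaos in individual finite LSTMs. To our knowledge, chaos of the infinite-width second moment itself has not been established for a standard cell.

### 2.2 The reach of the infinite-width limit

Finite-width corrections become important at depth of order $N$ for independent layers (Hanin and Nica, 2020), and at length of order $\sqrt N$ for tied linear recurrences (Seleznova, 2026). In our example the infinite-width prediction for the Jacobian, averaged over initial states, is qualitatively wrong after $O(\log N)$ steps.

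### 2.3 Collective chaos

Chaotic order parameters are known in globally coupled maps (Shibata and Kaneko, 1998; Keller, 2000). We use three ideas from dynamical systems: slow passage near a saddle-node (Pomeau and Manneville, 1980), amplification of a phase-dependent kick (Wang and Young, 2003), and horseshoes obtained by stretching paths (Kennedy and Yorke, 2001; Papini and Zanolin, 2004). The difficulty here is that the map cannot be designed freely. Its coefficients must be Gaussian averages of the LSTM's own gates.

## 3 Notation

The sigmoid is $\sigma(\cdot)$, and $\circ$ is the element-wise product. $Z$ is a standard Gaussian with density $\varphi$ and distribution function $\Phi$. We set
$$g_\mu(v)=\mathbb E\,\sigma(\mu+\sqrt v\,Z)^2 .$$
For a square matrix, $\|\mathbf J\|$ is the largest singular value and $m_1(\mathbf J)$ is the mean squared singular value. Inequalities between vectors are coordinate-wise.

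## 4 Mean field dynamics without convergence

### 4.1 Model description and assumptions

The LSTM of width $N$ is
$$\begin{aligned}
\mathbf u_k^t&=\mathbf W_k\mathbf h^{t-1}+\mathbf U_k\mathbf z^t+\mathbf b_k,\qquad k\in\{i,f,r,o\},\\
\mathbf c^t&=\sigma(\mathbf u_f^t)\circ\mathbf c^{t-1}+\sigma(\mathbf u_i^t)\circ\tanh(\mathbf u_r^t),\\
\mathbf h^t&=\sigma(\mathbf u_o^t)\circ\tanh(\mathbf c^t).
\end{aligned}\tag{1}$$
The entries of $\mathbf W_k,\mathbf U_k,\mathbf b_k$ are independent, with laws $\mathcal N(0,\sigma_k^2/N)$, $\mathcal N(0,\nu_k^2/N)$ and $\mathcal N(\mu_k,\rho_k^2)$. The sixteen hyperparameters form $\Theta$. We call $\tanh(\mathbf u_r^t)$ the candidate, and say that it is centered if $\mu_r=0$.

In this section the network is *untied*: its parameters are redrawn independently at each step. The inputs are any fixed sequence with $\|\mathbf z^t\|^2=N$. The mean field theory is the scalar version of (1), with independent pre-activations
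$$u_k^t\sim\mathcal N\big(\mu_k,\ \sigma_k^2Q^{t-1}+\nu_k^2+\rho_k^2\big),\qquad Q^t=\mathbb E(h^t)^2 .\tag{2}$$
This is the process studied by Gilboa et al. (2019). We start from $\mathbf c^0=\lambda\mathbf 1$ and $\mathbf h^0=\mathbf 0$, so $\lambda=0$ is the usual zero state.

### 4.2 Forward signal propagation

For single-state cells, convergence can be proved.

**Proposition 1.** *Consider a vanilla RNN with a bounded continuous activation, or a GRU or peephole LSTM with a centered candidate. For all values of the remaining hyperparameters, the untied mean field second moment converges from every initial value.*

The proof is in Appendix A. The statement does not extend to the standard LSTM.

**Theorem 2.** *There are an open set $\mathcal U$ of hyperparameters, containing points with a centered candidate, and constants $\lambda_0,\omega,c,C>0$ with the following property. For every $\Theta\in\mathcal U$, the untied mean field process (2) satisfies:*

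*(a) For every $\lambda\in[0,\lambda_0]$, $\ \limsup_t Q^t-\liminf_t Q^t\ge\omega$.*

*(b) For every $T$ there are at least $C^{-1}e^{cT}$ values of $\lambda\in[0,\lambda_0]$ such that any two of them satisfy $\max_{t\le T}|Q^t(\lambda)-Q^t(\lambda')|\ge\omega$.*

Part (b) says that the trajectories have positive topological entropy. This is the sense in which we use the word chaos.

### 4.3 Backward signal propagation

Let $\mathbf J_T(\lambda)=\partial(\mathbf c^T,\mathbf h^T)/\partial(\mathbf c^0,\mathbf h^0)$ be the $T$-step state-to-state Jacobian of the untied network of width $N$.

**Theorem 3.** *The set and the constants in Theorem 2 can be chosen so that, for every $\Theta\in\mathcal U$:*

*(a) For every $\lambda\in[0,\lambda_0]$ and every fixed $T$, with probability tending to one as $N\to\infty$,*
$$m_1(\mathbf J_T(\lambda))\le Ce^{-cT}.$$

*(b) With probability at least $1-Ce^{-cN^{1/5}}$, simultaneously for all $T\le N^{1/10}$,*
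$$\frac1{\lambda_0}\int_0^{\lambda_0}\|\mathbf J_T(\lambda)\|\,d\lambda\ \ge\ C^{-1}e^{cT}.$$

Part (a) is the usual signature of the ordered phase. It is compatible with (b) because finitely many singular values are invisible in a limiting spectral distribution. The growth in (b) comes from a direction that changes the norm of the state.

By Jensen's inequality, on the event in (b) the average of $m_1(\mathbf J_T)$ over $\lambda$ is at least $e^{2cT}/(2C^2N)$. For large $N$ this exceeds one after $O(\log N)$ steps.

### 4.4 A slow cell and a fast output gate

Let $M$ be large and let $\theta\in[0.18,0.19]$. Define
$$\delta=e^{-M},\qquad \beta=\sigma(-M)^2,\qquad G(q)=g_{-M}(q)/\beta,$$
$$F(q)=g_{5M}(\sqrt M\,q),\qquad \ell=1-F(0),\qquad I(q)=\theta\ell\delta\,G(q/\delta).$$
For a small $\nu_r>0$, put $\alpha^2=\mathbb E\tanh^2(\nu_rZ)$ and $\kappa=\theta\ell\delta/(\beta\alpha^2)$. Our base point $\Theta_0$ consists of this $\nu_r$ and
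$$\mu_i=\mu_o=-M,\quad \mu_f=5M,\quad \sigma_o^2=\kappa/\beta,\quad \sigma_i^2=\sigma_o^2/\delta,\quad \sigma_f^2=\sqrt M\,\sigma_o^2,\tag{3}$$
with all other hyperparameters zero.

Use the variables $q=\kappa Q/\beta$ and $V=\kappa\,\mathbb Ec^2$. When $\nu_r$ is small, the cell is small and the dynamics are close to the planar map $\Psi(q,V)=(q',V')$ given by
$$V'=F(q)V+I(q),\qquad q'=G(q)V' .\tag{4}$$
The rescaled mean squares $(a,b)$ of a random perturbation of $(c,h)$ are bounded through the linear map $A(q,V):(a,b)\mapsto(a',b')$ given by
$$a'=F(q)\,a+\big[\sqrt M(1-F(q))V+\theta\ell G(q/\delta)\big]b,\qquad b'=q'b+G(q)\,a' .\tag{5}$$
Appendix C makes both statements precise.

An orbit of (4) repeats the following cycle. The cell charges slowly while the forget gate is almost fully open. When $V$ is large enough, the output gate excites itself and $q$ bursts. The forget gate then erases half of the cells at each step, until the burst collapses.

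The last erasure can be partial, so the value of $V$ left behind depends on the phase of the burst relative to the integer time steps. Slow charging converts this difference into a large change in the time of the next burst. This is the source of chaos.

The input gate creates a bottleneck near $q=\delta/2$, where (5) contracts. Tuning $\theta$ makes the passage long enough to damp random perturbations, but it does not remove a shift in timing.

Let $\mathcal R=[0,e^{-3M/2}]^2$. The *gap* of a path in the $(q,V)$ plane is the absolute difference of $V$ at its endpoints.

**Proposition 4.** *For large $M$ there are $\theta\in[0.18,0.19]$, an integer $P$, and return times $1\le n(x)\le P$ for $x\in\mathcal R$, such that:*

*(i) $\Psi^{n(x)}(x)\in\frac12\mathcal R$, and the orbit has $q\ge M^3$ at an earlier time.*

*(ii) Every path in $\mathcal R$ with gap at least $\delta^2$ has two disjoint subpaths, on each of which $n$ is constant and the image under $\Psi^n$ has gap at least $2\delta^2$. At some time before both returns, $q\ge M$ on the first subpath and $q\le4$ on the second.*

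*(iii) The product of the matrices $A$ over the first $n(x)$ steps has operator norm at most $1/4$ for the norm $|a|+0.8\,\ell|b|$.*

The proof is in Appendix B.

## 5 Tied weights

Now let the parameters in (1) be drawn once, let the inputs be i.i.d. $\mathcal N(0,\mathbf I_N)$, and start from the zero state.

**Theorem 5.** *For every sufficiently large $\mu_f$ there is a choice of the other hyperparameters, with $\sigma_f=\sigma_r=0$, for which the almost sure limits $Q^t=\lim_{N\to\infty}\|\mathbf h^t\|^2/N$ of the tied LSTM do not converge as $t\to\infty$.*

With a constant forget gate and a centered candidate driven only by the input, the writes at different times are uncorrelated. The equal-time second moments of the cell then obey the same recursion as in the untied case. The output gate supplies fast positive feedback and the input gate supplies slow negative feedback. The proof is in Appendix D.

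## 6 Discussion

Convergence of the second moment is a theorem for the cells in Proposition 1, but it is an additional hypothesis for the LSTM. Without it, even exponential decay of the limiting mean squared singular value does not exclude exploding gradients. A mean field analysis of an LSTM should therefore also follow the moment recursion from the actual initial state and examine its stability.

Our examples do not suggest that the initializations used by Gilboa et al. (2019) are unstable, and we have not tried to make the constants moderate. Two questions remain open. The first is whether tied weights allow chaos as well as oscillation. The second is whether the growth in Theorem 3(b) holds for typical initial states, rather than on average.

## References

Can, T., Krishnamurthy, K., and Schwab, D. J. (2020). Gating creates slow modes and controls phase-space complexity in GRUs and LSTMs. arXiv:2002.00025.

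Chen, M., Pennington, J., and Schoenholz, S. S. (2018). Dynamical isometry and a mean field theory of RNNs. arXiv:1806.05394.

Coppel, W. A. (1955). The solution of equations by iteration. *Proc. Cambridge Philos. Soc.*, 51.

Fioratti, T., Marcaccioli, R., and Casola, F. (2026). A random-matrix criterion for initializing gated recurrent neural networks. arXiv:2605.10650.

Gilboa, D., Chang, B., Chen, M., Yang, G., Schoenholz, S. S., Chi, E. H., and Pennington, J. (2019). Dynamical isometry and a mean field theory of LSTMs and GRUs. arXiv:1901.08987.

Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 376.

Keller, G. (2000). An ergodic theoretic approach to mean field coupled maps. In *Fractal Geometry and Stochastics II*.

Kennedy, J. and Yorke, J. A. (2001). Topological horseshoes. *Trans. Amer. Math. Soc.*, 353.

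Krishnamurthy, K., Can, T., and Schwab, D. J. (2022). Theory of gating in recurrent neural networks. *Phys. Rev. X*, 12.

Laurent, T. and von Brecht, J. (2017). A recurrent neural network without chaos. In *ICLR*.

Papini, D. and Zanolin, F. (2004). On the periodic boundary value problem and chaotic-like dynamics for nonlinear Hill's equations. *Adv. Nonlinear Stud.*, 4.

Pomeau, Y. and Manneville, P. (1980). Intermittent transition to turbulence in dissipative dynamical systems. *Comm. Math. Phys.*, 74.

Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. In *NeurIPS*.

Price, I., et al. (2024). Deep neural network initialization with sparsity inducing activations. In *ICLR*.

Schoenholz, S. S., Gilmer, J., Ganguli, S., and Sohl-Dickstein, J. (2017). Deep information propagation. In *ICLR*.

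Seleznova, M. (2026). How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.

Shibata, T. and Kaneko, K. (1998). Collective chaos. *Phys. Rev. Lett.*, 81.

Wang, Q. and Young, L.-S. (2003). Strange attractors in periodically-kicked limit cycles and Hopf bifurcations. *Comm. Math. Phys.*, 240.

Yang, G. (2020). Tensor programs III: Neural matrix laws. arXiv:2009.10685.

# Appendices

## A Gaussian averages of gates

**Proof of Proposition 1.** For bounded continuous $\psi\ge0$, the function
$$\sqrt v\;\mathbb E\psi(\mu+\sqrt vZ)=(2\pi)^{-1/2}\int\psi(\mu+w)e^{-w^2/2v}\,dw$$
is nondecreasing in $v$. Hence $\sqrt Q\,\mathbb E\psi(u)$ is nondecreasing in $Q$ whenever $u$ is Gaussian with a fixed mean and variance $v_0+v_1Q$, where $v_0,v_1\ge0$.

Write the recursion as $Q\mapsto\mathcal M(Q)$. For the vanilla RNN with activation $\phi$, we have $\mathcal M=\mathbb E\phi(u)^2$. For the other two cells the cross term vanishes because the candidate is centered, so
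$$\mathcal M(Q)=Q\,\mathbb E\sigma(u_f)^2+\mathbb E\,\iota^2\ \mathbb E\tanh^2(u_{\rm cand}).$$
Here $\iota=\sigma(u_i)$ for the peephole LSTM and $\iota=1-\sigma(u_f)$ for the GRU.

The variance of $u_{\rm cand}$ is nondecreasing in $Q$. For the GRU this uses the first observation, since that variance depends on $Q\,\mathbb E\sigma(u_{\rm reset})^2$. So $\mathbb E\tanh^2(u_{\rm cand})$ is nondecreasing, and in all three cases $\sqrt Q\,\mathcal M(Q)$ is nondecreasing.

A two-cycle $0<x<y$ would give $\sqrt x\,y\le\sqrt y\,x$, which is false. If $\mathcal M(y)=0$ for some $y>0$, then $\mathcal M$ vanishes on $[0,y]$, so no two-cycle contains $0$ either. Since $\sup_Q\mathbb E\sigma(u_f)^2<1$ and $\phi$ is bounded, all large intervals $[0,B]$ are invariant. Coppel (1955) proved that every orbit of a continuous self-map of a compact interval converges if the map has no two-cycle. ∎

From here through Appendix B, $M$ is large. All $o(1)$ terms refer to $M\to\infty$ and are uniform in $\theta\in[0.18,0.19]$ and in the orbit. Put $q_f=25M^{3/2}$.

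**Lemma A1.** *With an absolute constant $c>0$:*

- *(G1) $G$ is strictly increasing, $1\le G\le1/(2\beta)$, and $\frac18e^{\min(2q,M)}\le G(q)\le e^{2q}$. Also $G(q)\to e^{2q}$ locally uniformly.*
- *(G2) $\beta G(q)=\Phi(-M/\sqrt q)+o(1)$ uniformly, and $\beta G(q)\le e^{-M}+e^{-M^2/(8q)}$.*
- *(G3) For every $S$ there is $C_S$ such that $qG'(q)/G(q)\ge S$ on $[C_S,M^2/C_S]$.*
- *(G4) $G'\ge cM^{-3}$ on $(0,M^2]$, and $G'\ge ce^{M/2}$ on $[M^2,4e^M]$.*
- *(F1) $1-F(q)\le2e^{-5M+\sqrt Mq/2}$, with equality up to a factor $1+o(1)$ on $[0,4]$. Also $|F'(q)|\le2\sqrt M\,\ell e^{\sqrt Mq/2}$.*
- *(F2) $F(q)=\Phi(\sqrt{q_f/q})+o(1)$ uniformly, and $|F(q)-\frac12|\le\sqrt{q_f/q}$.*

*In particular $\ell\sim2e^{-5M}$, $F\ge0.49$ and $I\le e^{-4M}$.*

*Proof.* Let $Y$ have distribution function $\sigma(\cdot)^2$ and density $p=2\sigma\sigma'$. Then $g_\mu(v)=\mathbb E\Phi((\mu-Y)/\sqrt v)$. Since $\sup_x|\Phi(sx)-\Phi(x)|\to0$ as $s\to1$,
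$$\sup_{v>0}|g_\mu(v)-\Phi(\mu/\sqrt v)|\to0\qquad(|\mu|\to\infty).\tag{6}$$
Also $|g_\mu(v)-\frac12|\le\mathbb E|\mu-Y|/\sqrt{2\pi v}$. These give (F2) and the first part of (G2). For the second part, split according to whether $\sqrt qZ\le M/2$.

Differentiating gives
$$g_{-M}'(q)=\frac1{2q^{3/2}}\int_0^\infty w\,\varphi(w/\sqrt q)\,\big[p(-M+w)-p(-M-w)\big]dw .$$
The bracket is positive, because $\sigma$ is increasing and $\sigma'$ is even and unimodal. So $G$ increases from $1$ to $1/(2\beta)$. The bracket is at least $c\beta w$ on $[0,1]$ and at least $c$ on $[M-1,M]$. Integrating over $[0,\min(1,\sqrt q)]$ and over $[M-1,M]$, respectively, proves (G4).

Concavity of $\log\sigma$ gives $\sigma(-M+w)\le\sigma(-M)e^{\sigma(M)w}$, so $G(q)\le e^{2q}$. Fatou's lemma then gives pointwise convergence, which is locally uniform by monotonicity. For $q\le M/2$, use $\sigma(u)\ge e^u/2$ on $u\le0$ to get
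$$g_{-M}(q)\ge\tfrac14e^{-2M+2q}\,\mathbb P(-M+2q+\sqrt qZ\le0)\ge\tfrac18e^{-2M+2q}.$$
This completes (G1).

For (G3), differentiating the Gaussian density gives
$$qG'(q)/G(q)=\tfrac12\big(\tilde{\mathbb E}Z^2-1\big),\tag{7}$$
where the tilde denotes reweighting by $\sigma(-M+\sqrt qZ)^2$. If $(K+1)\sqrt q\le M$, comparison with the event $Z\ge K+1$ shows that $\tilde{\mathbb P}(|Z|\le K)\le4e^{-2\sqrt q}/\Phi(-K-1)$. For $q$ large in terms of $K$ this is at most $\frac12$, so (7) is at least $K^2/4-\frac12$.

Finally, (F1) follows by averaging the bounds $2e^{-u}-3e^{-2u}\le1-\sigma(u)^2\le2e^{-u}$ and $|p'(u)|\le4e^{-u}$, and using $g_\mu'(v)=\frac12\mathbb Ep'(\mu+\sqrt vZ)$. ∎

## B The planar map

Write $(q_t,V_t)$ for an orbit of $\Psi$. By (G1),
$$2\beta q_t\le V_t\le q_t\qquad(t\ge1).\tag{8}$$
Let $D=\{0\le V\le q\le4\}$, and let $t_0$ be the first time at which $q_t>4$. Define
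$$\vartheta(q)=\frac{(1-F(q))\,q}{\ell\delta\,G(q/\delta)},\qquad\theta_*=\max_{0\le q\le4}\frac{\vartheta(q)}{G(q)} .$$
The fixed points in $D$ are the points $(q,q/G(q))$ with $\vartheta(q)/G(q)=\theta$.

### B.1 Charging

**Lemma B1.** *The map $\Psi$ is order preserving on $D$ and increasing in $\theta$. We have $\vartheta\le0.02$ on $[4\delta,4]$ and $\theta_*=1/(2e)+o(1)$. Every maximizer in the definition of $\theta_*$ is $(\frac12+o(1))\delta$. If $\theta>\theta_*$, then $t_0$ is bounded on $\mathcal R$.*

*Proof.* On $D$, (F1) gives
$$\partial_qV'\ge\theta\ell G'(q/\delta)-2\sqrt M\,\ell\,q\,e^{\sqrt Mq/2}.$$
This is positive by (G4), treating $q\le M^2\delta$ and $q\ge M^2\delta$ separately. Two ordered points of $D$ can be joined inside $D$ by first raising $q$ and then raising $V$. So $V'$ is order preserving, and hence so is $q'=G(q)V'$. Monotonicity in $\theta$ is clear.

By (F1) and (G1), $\vartheta(\delta y)\to ye^{-2y}$ uniformly on $[0,4]$. For $4\le y\le4M^2$ they give $\vartheta(\delta y)\le(8+o(1))ye^{-\min(2y,M)}\le0.02$. For $4M^2\le y\le4e^M$, (G2) gives $G(y)\ge0.3e^{2M}$, so $\vartheta(\delta y)=O(e^{2\sqrt M-M})$. The claims about $\theta_*$ follow.

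The orbit of the origin increases while it lies in $D$. For $\theta>\theta_*$ there is no fixed point in $D$, so this orbit leaves $D$. Since $\Psi(x)\ge0$, comparison bounds $t_0(x)$ uniformly on $\mathcal R$. ∎

Assume $\theta>\theta_*$ from now on.

**Lemma B2.** *If $x,y\in\mathcal R$ and $V(y)\ge V(x)+\delta^2$, then $t_0(x)\ge t_0(y)+e^M-2$.*

*Proof.* On $2\mathcal R$ we have $|V'-V|\le\ell\delta$ and $0\le q'-V'\le9e^{-3M}$. So for an orbit from $\mathcal R$ and $1\le j\le e^M$, both $q_j$ and $V_j$ are within $10e^{-3M}$ of $V_0$. Therefore $\Psi^{\lfloor e^M\rfloor}(x)\le\Psi(y)$. Both points lie in $D$, and Lemma B1 applies. ∎

### B.2 The burst

Put $q_-=q_f/9$ and $q_+=10^4q_f$. By (F2), $F(q_-)\ge0.99$, and $F\le0.51$ on $[q_+,\infty)$. Let $t_1$ be the first time with $q_t\ge M^3$, and let $\tau$ be the first later time with $q_\tau\le q_+$.

**Lemma B3.** *Every orbit from $\mathcal R$ has $t_0<\tau\le t_0+4M$, $V_{t_1+1}\ge0.03$ and $q_{t_1+1}>M^3$. Moreover,*
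$$\Big|\frac{V_{t+1}}{V_t}-\frac12\Big|\le2\sqrt{q_f/q_t}\quad(t_1\le t<\tau),\qquad q_{t+1}\le0.52\,q_t\quad(t_1<t<\tau).\tag{9}$$
*Finally, $V_\tau\le14M^2\beta$, $q_{\tau+1}=o(1)$ and $(q_{\tau+2},V_{\tau+2})\in\frac12\mathcal R$.*

*Proof.* When $q_t$ first exceeds $\frac12$, we have $V_t\ge1/(2G(\frac12))>0.18$. On $D\cap\{q\ge4\delta\}$,
$$V'-V\ge\ell\delta\,G(q/\delta)\,(\theta-\vartheta(q))>0 .$$
Since $q_t\ge V_t$, it follows that $0.18\le V_{t_0}\le4+e^{-4M}$.

While $4<q_t\le\sqrt M$, we have $1-F(q_t)\le2e^{-4.5M}$. As long as $V_{t+1}\ge0.1$, we also have $q_{t+1}\ge e^{2q_t}/80\ge2q_t$. So within $\log_2M$ steps $q_t>\sqrt M$, with $V_t\ge0.17$. One more step gives $V\ge0.08$ and $q\ge0.01e^{2\sqrt M}>M^3$. Thus $t_1\le t_0+\log_2M+1$ and $0.08\le V_{t_1}\le5$.

For $q\ge M^3$, both $\beta G(q)$ and $F(q)$ equal $\frac12+o(1)$. This gives the claims at time $t_1+1$, and also $q_{t_1+2}=(\frac12+o(1))q_{t_1+1}$.

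The first bound in (9) follows from (F2), because (8) gives $I(q_t)/V_t\le1/q_t$. In particular $V_{t+1}/V_t\le0.52$. The second bound follows by induction from
$$\frac{q_{t+1}}{q_t}=\frac{V_{t+1}}{V_t}\cdot\frac{G(q_t)}{G(q_{t-1})}.$$
Since $q_{t_1+1}\le3/\beta$, we get $\tau\le t_0+4M$.

Let $s\le\tau$ be the first time after $t_1$ with $q_s<4M^2$. Then $\beta G(q_{s-1})\ge0.3$, so $V_\tau\le V_s\le14M^2\beta$. Hence $V_{\tau+1},V_{\tau+2}\le15M^2\beta$. By (G2), $q_{\tau+1}\le15M^2\beta G(q_+)=o(1)$. So $q_{\tau+2}\le2V_{\tau+2}$, and the state at time $\tau+2$ lies in $\frac12\mathcal R$. ∎

### B.3 The last erasure

**Lemma B4.** *Let $A$ and $B$ label two orbits from $\mathcal R$ with the same $\tau$, such that $q_\tau^A=q_+$ and $q_\tau^B=q_-$. Then $V^B_{\tau+2}-V^A_{\tau+2}\ge2\delta^2$.*

*Proof.* We first locate $q_{\tau-1}$ on either orbit. We have $\beta G(q_{\tau-1})=\beta q_\tau/V_\tau\ge1/(14M^2)$, so (G2) gives $q_{\tau-1}\ge M^{7/4}$. By (8) and (9), $q_\tau\ge0.96\,q_{\tau-1}\,\beta G(q_{\tau-1})$. Since $q_\tau=o(M^2)$, (G2) forces
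$$M^{7/4}\le q_{\tau-1}=o(M^2).\tag{10}$$
By (10) and the geometric decay in (9), $\sum_{t_1<t<\tau}\sqrt{q_f/q_t}=O(M^{-1/8})$. With $s=1+\max(t_1^A,t_1^B)$, the first bound in (9) therefore gives
$$V_t^A/V_t^B=(1+o(1))\,V_\tau^A/V_\tau^B\qquad\text{uniformly for }s\le t\le\tau .\tag{11}$$

Both values of $V_\tau$ lie in $[2\beta q_-,14M^2\beta]$, so their ratio lies in $[1/M,M]$. One of the values $V_s$ is at least $0.03$, so both are at least $0.01/M$. In particular $s\le\tau-2$. Since $V$ decreases during the burst, induction from $t_1$ shows that $q_t\ge M^3$ up to time $s$ on both orbits. Hence $q_s=(\frac12+o(1))V_s/\beta$ on both.

Suppose that $V_\tau^A>1.5V_\tau^B$. By (11), $V_t^A\ge1.4V_t^B$ on $[s,\tau]$, and so $q_s^A\ge q_s^B$. Since $G$ is increasing, induction gives $q_t^A\ge1.4q_t^B$ for $s<t\le\tau$. Consequently
$$9\cdot10^4=\frac{q_\tau^A}{q_\tau^B}\ge\frac{G(1.4\,q^B_{\tau-1})}{G(q^B_{\tau-1})}.$$
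The right side tends to infinity by (10) and (G3), a contradiction.

Thus $V_\tau^A\le1.5V_\tau^B$. Now use $F(q_+)\le0.51$, $F(q_-)\ge0.99$, $F(q_{\tau+1})=1-o(1)$ and $I=o(V_\tau)$. They give $V^A_{\tau+2}\le0.79V_\tau^B$ and $V^B_{\tau+2}\ge0.98V_\tau^B$. The difference is at least $0.38\beta q_-\ge2\delta^2$. ∎

### B.4 Proof of Proposition 4

Set $n(x)=\tau(x)+2$. For any $\theta>\theta_*$, Lemmas B1 and B3 give the bound $P$ and part (i).

**Part (ii).** Parametrize the path by $[0,1]$, with the larger value of $V$ at $0$. Lemmas B2 and B3 give $\tau(1)-\tau(0)\ge e^M-4M-2$. Fix an integer $m$ strictly between $\tau(0)$ and $\tau(1)$, and define subsets of $[0,1]$ by
$$K_m=\{\exists\,s<t\le m:\ q_s\ge M^3,\ q_t\le q_+\},\qquad U_m=\{\exists\,s<t\le m:\ q_s>M^3,\ q_t<q_-\}.$$
The set $K_m=\{\tau\le m\}$ is closed and $U_m$ is open. Lemma B3 gives $\{\tau<m\}\subset U_m\subset K_m$. On $K_m\setminus U_m$ we have $\tau=m$ and $q_-\le q_m\le q_+$.

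Let $p_A=\inf([0,1]\setminus K_m)$ and $p_B=\sup(U_m\cap[0,p_A])$. Then $[p_B,p_A]\subset K_m\setminus U_m$. At $p_A$ we have $q_m=q_+$, since otherwise a neighborhood of $p_A$ would lie in $K_m$. The point $p_B$ is a limit of points of $U_m$, so it has $q_s\ge M^3$ and $q_t\le q_-$ for some $s<t\le m$. This forces $t=m$ and $q_m=q_-$. By Lemma B4, the image of this subpath at time $m+2$ has gap at least $2\delta^2$.

Apply this with $m=\tau(0)+1$ and with $m'=m+\lceil5M\rceil$. The two subpaths are disjoint. At time $m-1$ the first has $q>q_+\ge M$. The second has $t_0\ge m'-4M>m$, so it has $q\le4$ at that time.

**Part (iii).** Call the steps before $q$ first exceeds $0.6\delta$ *quiet*. At a quiet step, $V\le0.6\delta$, $F\le1-0.99\ell$, $q'\le\delta$ and $G(q)\le1+2\delta$. The bracket in (5) is at most $(0.19e^{1.2}+o(1))\ell\le0.65\ell$. So for $a,b\ge0$,
$$a'+0.8\ell b'\le(1+0.81\ell)a'+0.8\ell\delta b\le(1-0.18\ell)a+0.66\ell b\le(1-0.1\ell)(a+0.8\ell b).$$
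Since $A$ has nonnegative entries, its norm is at most $1-0.1\ell$.

Now fix $M$ and let $\theta\downarrow\theta_*$. At $\theta_*$ there is a fixed point $x_*$ with both coordinates $(\frac12+o(1))\delta$, and $\Psi(x)\le x_*$ for $x\in\mathcal R$. By continuity in $\theta$, the orbit of $x_*$ stays in $\{q\le0.6\delta\}$ for a time tending to infinity. By comparison, the number of quiet steps tends to infinity uniformly on $\mathcal R$.

At the end of the quiet steps, the state dominates $x_1=(0.55\delta,\ 0.55\delta/G(0.55\delta))$. At $\theta=\theta_*$ we have $\Psi(x_1)\ge x_1$, and $D$ contains no fixed point above $x_1$. So the orbit of $x_1$ leaves $D$ after some number $P_0$ of steps. By comparison and Lemma B3, for every $\theta>\theta_*$ at most $P_0+4M+2$ steps before the return are not quiet.

The matrices at those steps are bounded uniformly in $\theta$. Taking $\theta$ close enough to $\theta_*$ proves (iii). ∎

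## C The cell state distribution and proofs of Theorems 2 and 3

We use the following case of Yang (2020, Theorem 2.10). Consider a fixed finite computation built from three ingredients: initial vectors with i.i.d. jointly Gaussian coordinates, polynomially bounded coordinate-wise maps, and independent matrices $\mathbf W$ with i.i.d. $\mathcal N(0,\sigma_W^2/N)$ entries. The matrices may be reused, but not transposed. Then empirical averages of polynomially bounded functions of the coordinates converge almost surely. In the limit, the products $\mathbf W\mathbf x$ become centered Gaussians with $\mathrm{Cov}(Wx,Wy)=\sigma_W^2\,\mathbb E[xy]$. These are independent across different matrices and independent of the initial vectors.

Fix $M,\theta,P$ from Proposition 4. We choose a tolerance $\eta$, then $\nu_r$, and then $\mathcal U$.

### C.1 Approximate orbits

Call a sequence $x_t\in[0,\infty)^2$ an *$\eta$-orbit* if $|x_{t+1}-\Psi(x_t)|\le\eta$. By uniform continuity, whenever $x_t\in\mathcal R$, its next $P$ states are as close as we wish to the exact orbit of $x_t$, provided $\eta$ is small. For small enough $\eta$ this has three consequences.

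**(C1)** An $\eta$-orbit from $\mathcal R$ splits into successive cycles of length at most $P$. Each cycle ends in $\mathcal R$ and contains a time with $q\ge M^3-1$. This follows from Proposition 4(i).

**(C2)** If nonnegative matrices are entrywise at most $A(x_t)+\eta$, their product over each cycle has norm at most $\frac12$. This follows from Proposition 4(iii).

**(C3)** Let $x_t(\lambda)$, $t\le T$, be $\eta$-orbits that depend continuously on $\lambda$. Suppose that $x_0(\cdot)$ is a path in $\mathcal R$ with gap at least $\delta^2$. Then there are $2^{\lfloor T/P\rfloor}$ values of $\lambda$ whose sequences $(q_t)_{t\le T}$ are pairwise at distance at least $1$ in the maximum norm. Also, the curve $x_T(\cdot)$ has length at least $\Delta\,2^{T/P-1}$, where $\Delta>0$ depends only on $\Psi$ and $P$.

To prove (C3), call an interval *good at time $t$* if $x_t$ maps it to a path in $\mathcal R$ with gap at least $\delta^2$. By Proposition 4(i) and (ii), an interval that is good at time $t\le T-P$ contains two disjoint intervals that are good at times in $(t,t+P]$. Their values of $q$ differ by at least $1$ at an intermediate time. Iterating produces a binary tree of intervals. Choosing one point from each interval at depth $\lfloor T/P\rfloor$ proves the first claim.

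For the second claim, note that $\Psi$ is injective: $q'/V'=G(q)$ determines $q$, and then $V'$ determines $V$. By compactness, there is $\Delta>0$ such that $|\Psi^j(x)-\Psi^j(y)|\ge2\Delta$ for all $0\le j\le P$ and all $x,y\in\mathcal R$ with $|V(x)-V(y)|\ge\delta^2$. Stop each branch of the tree when its time first reaches $T-P$ or more. This leaves at least $2^{T/P-1}$ disjoint intervals. For small $\eta$, the values of $x_T$ at the endpoints of each are at least $\Delta$ apart.

### C.2 Closing the moment equations

Let $\bar F=\sup F<1$. Take any law of $(c,h)$ with $|h|\le|c|$, and write $s_2=\mathbb Ec^2$, $s_4=\mathbb Ec^4$ and $x=(\kappa\,\mathbb Eh^2/\beta,\ \kappa s_2)$. Primes denote values after one step of (2).

At $\Theta_0$ the candidate is symmetric and independent of the other variables. Its fourth moment is at most $4\alpha^4$ for small $\nu_r$. So
$$s_2'\le\bar Fs_2+\alpha^2,\qquad s_4'\le\bar Fs_4+6\alpha^2s_2+4\alpha^4 .$$
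Define $\lambda_0>0$ by $\kappa\lambda_0^2=e^{-3M/2}$. The initial states then form a path in $\mathcal R$ with gap at least $\delta^2$, and $\lambda_0/\alpha$ does not depend on $\nu_r$.

Choose $B_2$ and then $B_4$ large, independently of $\nu_r$. The bounds
$$s_2\le B_2\alpha^2,\qquad s_4\le B_4\alpha^4\tag{12}$$
then hold initially, and they imply $s_2'\le(B_2-1)\alpha^2$ and $s_4'\le(B_4-1)\alpha^4$.

By (3), $V'=F(q)V+I(q)$ exactly, and $q'=G(q)\,\kappa\,\mathbb E\tanh^2c'$. Since $0\le c^2-\tanh^2c\le c^4$, the bounds (12) give
$$0\le G(q)V'-q'\le\frac{\kappa B_4\alpha^4}{2\beta}=O(\alpha^2).$$
Fix $\nu_r$ so that this is at most $\eta/8$ and $\lambda_0\le1$.

Now keep $\kappa$ and $\beta$ fixed and let $\Theta\to\Theta_0$. The gates are bounded and Lipschitz. So the conditional expectations of $c'^2$, $c'^4$ and $h'^2$ change by $o(1)(1+c^4)$, uniformly in $Q\in[0,1]$. On a neighborhood $\mathcal U$ of $\Theta_0$, the bounds (12) are therefore preserved with a positive margin, and
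$$|x'-\Psi(x)|\le\eta/4.\tag{13}$$

**Proof of Theorem 2.** By (12) and (13), the mean field trajectories are $\eta$-orbits. They are continuous in $\lambda$. Apply (C1) and (C3), with $\omega=\beta/\kappa$. ∎

### C.3 The Jacobian

**Proof of Theorem 3(a).** Let $\mathbf v\in\mathbb R^{2N}$ be an independent standard Gaussian vector, and put $(\dot{\mathbf c}^t,\dot{\mathbf h}^t)=\mathbf J_t\mathbf v$. Apply the limit theorem to the forward and tangent recursions together.

By induction, the limits $\dot c$ and $\dot h$ have conditional mean zero given all forward variables. So $\mathbb E[h\dot h]=0$, and each tangent pre-activation is an independent Gaussian of variance $\sigma_k^2\mathbb E\dot h^2$. Differentiating (1), and using $|\tanh'|\le1$ in the second line, gives
$$\begin{aligned}
\mathbb E\dot c'^2={}&\mathbb E\sigma(u_f)^2\,\mathbb E\dot c^2+\mathbb E\big[\sigma_f^2\sigma'(u_f)^2c^2+\sigma_i^2\sigma'(u_i)^2\tanh^2u_r+\sigma_r^2\sigma(u_i)^2\tanh'(u_r)^2\big]\,\mathbb E\dot h^2,\\
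\mathbb E\dot h'^2\le{}&\sigma_o^2\,\mathbb E\big[\sigma'(u_o)^2\tanh^2c'\big]\,\mathbb E\dot h^2+\mathbb E\sigma(u_o)^2\,\mathbb E\dot c'^2 .
\end{aligned}$$
Put $a=\kappa\mathbb E\dot c^2$ and $b=\kappa\mathbb E\dot h^2/\beta$. Use $\sigma'(u)^2\le1-\sigma(u)^2$ for the forget gate and $\sigma'(u)\le\sigma(u)$ for the other gates. At $\Theta_0$ this yields $(a',b')\le A(x)(a,b)$.

The coefficients are continuous in $\Theta$, uniformly under (12). After shrinking $\mathcal U$, they are at most $A(x)+\eta$ entrywise. By (C1) and (C2),
$$\lim_{N\to\infty}\|\mathbf J_T\mathbf v\|^2/(2N)\le C_12^{-T/P}.$$
Given $\mathbf J_T$, the Paley–Zygmund inequality shows that $\|\mathbf J_T\mathbf v\|^2/(2N)\ge\frac12m_1(\mathbf J_T)$ with probability at least $\frac1{12}$. Hence $\mathbb P\big(m_1(\mathbf J_T)>4C_12^{-T/P}\big)\to0$. ∎

**Proof of Theorem 3(b).** Let $L=\lfloor N^{1/10}\rfloor$, and define $x_t(\lambda)$ from the empirical distribution of the units.

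Fix $\lambda$. Given the past, the units at the next step are independent. The conditional expectations of their empirical moments are those of Section C.2, applied to the current empirical distribution. Also $|c_j^t|\le L+1$ for $t\le L$. By Hoeffding's inequality, each of the three moments deviates by more than a fixed small constant with probability at most $2e^{-cN/L^8}$. So (12) holds and $x_t(\lambda)$ is an $\eta/2$-orbit up to time $L$, except with probability $6Le^{-cN^{1/5}}$.

With probability at least $1-8Le^{-N/2}$, all recurrent matrices up to time $L$ satisfy $\|\mathbf W_k\|\le3\sigma_k$. Every one-step Jacobian then has norm at most $CL$, and $x_t(\cdot)$ is $(C'L)^{L+1}$-Lipschitz.

Take a union bound over a sufficiently fine grid of $e^{O(L\log(2L))}$ values of $\lambda$. Since $L\log(2L)=o(N^{1/5})$, with probability at least $1-Ce^{-cN^{1/5}}$ the sequence $x_t(\lambda)$ is an $\eta$-orbit up to time $L$ for every $\lambda\in[0,\lambda_0]$.

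These orbits are bounded, so $\|\mathbf c^T\|,\|\mathbf h^T\|\le C\sqrt N$. The derivative of the initial state in $\lambda$ has norm $\sqrt N$. By Cauchy–Schwarz, $|\partial_\lambda x_T|\le C\|\mathbf J_T(\lambda)\|$. Integrating in $\lambda$ and applying the length bound in (C3) proves the claim for every $T\le L$. ∎

## D Proof of Theorem 5

**A map with a single repelling fixed point.** Fix $M$ large enough that $S(v)=vg_{-M}'(v)/g_{-M}(v)$ exceeds $2$ somewhere, as (G3) allows. By (7) and dominated convergence, $S(v)\to0$ as $v\to\infty$. For $w\ge0$ and $q>0$, set
$$s_w(q)=\frac{q}{q+w}S(q+w),\qquad d(q)=-q\,\frac{d}{dq}\log\Phi(q^{-1/2})\in(0,\tfrac12).$$
We have $s_w(q)\to0$ as $q\to0$ or $q\to\infty$, uniformly in $w$. Also $\sup_qs_w(q)\to0$ as $w\to\infty$. So $\sup_q(s_w-d/2)$ is continuous in $w$, exceeds $1$ at $w=0$, and is below $1$ for large $w$.

Choose $w$ at which this supremum equals $1$. It is attained at some $q_*\in(0,\infty)$. Then
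$$s_*:=s_w(q_*)=1+d(q_*)/2>1,\qquad s_w-d<1\ \text{ everywhere}.$$
Take any $f\in(1/s_*,1)$ and define $\Psi_0$ by
$$V'=fV+(1-f)\,\zeta\,\Phi(q^{-1/2}),\qquad q'=g_{-M}(w+q)\,V',$$
where $\zeta$ is determined by $q_*=\zeta\,g_{-M}(w+q_*)\Phi(q_*^{-1/2})$. The function $g_{-M}(w+q)\Phi(q^{-1/2})/q$ is strictly decreasing, because $s_w-d<1$. So $\Psi_0$ has exactly one fixed point.

Its Jacobian at that point has determinant $fs_*>1$ and trace $s_*+f-(1-f)d(q_*)>0$. The characteristic polynomial takes the value $(1-f)d(q_*)/2>0$ at $1$. Hence both eigenvalues have modulus greater than one.

The local inverse is therefore a contraction in a suitable norm. Like $\Psi$, the map $\Psi_0$ is injective. So there is a small open neighborhood $E$ of the fixed point, not containing the origin, such that $\Psi_0(x)\in\bar E$ implies $x\in E$.

By compactness, for small $\eta$ every $x\in[0,\zeta]^2\setminus E$ satisfies
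$$\operatorname{dist}(\Psi_0(x),E)>\eta,\qquad|\Psi_0(x)-x|>\eta .\tag{14}$$

**The tied network.** Keep $\alpha^2=\mathbb E\tanh^2(\nu_rZ)$, and now put $\kappa=(1-f)\zeta/\alpha^2$. For a large $K$, set
$$\sigma(\mu_f)^2=f,\quad\mu_o=-M,\quad\nu_o^2=w,\quad\sigma_o^2=\kappa,\quad\mu_i=K,\quad\sigma_i^2=K^2\kappa .$$
Let all other hyperparameters except $\nu_r$ be zero. Every sufficiently large $\mu_f$ arises in this way.

By the limit theorem in Appendix C, the limiting processes $u_i,u_r,u_o$ are Gaussian and mutually independent, with the one-time marginals in (2). The variables $\tanh u_r^t$ are i.i.d. and symmetric, and
$$c^t=\sum_{s\le t}f^{(t-s)/2}\sigma(u_i^s)\tanh u_r^s .$$
The terms of this sum are uncorrelated, whatever the time correlations of $u_i$ may be. Moreover $c^t$ is independent of $u_o^t$. Thus $q_t=\kappa Q^t$ and $V_t=\kappa\mathbb E(c^t)^2$ satisfy exactly
$$V_{t+1}=fV_t+(1-f)\zeta\,g_K(K^2q_t),\qquad q_{t+1}=g_{-M}(w+q_t)\,\kappa\,\mathbb E\tanh^2c^{t+1}.\tag{15}$$
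In particular $(q_t,V_t)\in[0,\zeta]^2$.

Minkowski's inequality gives $\mathbb E(c^t)^4\le4\alpha^4/(1-\sqrt f)^4$ for small $\nu_r$. So replacing $\kappa\mathbb E\tanh^2c^{t+1}$ by $V_{t+1}$ costs $O(\alpha^2)$, uniformly in $t$. By (6), $g_K(K^2q)\to\Phi(q^{-1/2})$ uniformly in $q$.

For large $K$ and small $\nu_r$, the sequence $(q_t,V_t)$ is therefore an $\eta$-orbit of $\Psi_0$ starting at the origin. By the first inequality in (14), it never enters $E$. If $q_t$ converged, then $V_t$ would converge by (15). The limit $x\notin E$ would satisfy $|\Psi_0(x)-x|\le\eta$, contradicting the second inequality in (14). ∎
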